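# UNIMODAL PATHS IN THE EFFICIENT FRONTIER OF QUASICONCAVE MAXIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For continuous, semistrictly quasiconcave objectives on a compact, convex set, we ask whether any two efficient outcomes can be joined within the efficient frontier so that no objective falls and then rises again. This is always possible for three objectives, by a shortest path whose length is given by a formula. It can be impossible for four. For any number of objectives, the dips can be made arbitrarily shallow, and they can be avoided altogether in the closure of the frontier. If the objectives are concave, the closure contains a path with concave coordinates, and the frontier itself contains a path of finite length.

**KEY WORDS.** Multi-objective maximization, semistrictly quasiconcave functions, efficient frontier, unimodal paths, shortest paths.

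## 1. Introduction

We study the problem

$$\max_{x\in S}\ F(x)=(f_1(x),\dots,f_n(x)), \tag{1}$$

with continuous, semistrictly quasiconcave objectives $f_i$ and a nonempty, compact, convex set $S\subseteq R^m$. Let $E$ be the set of efficient solutions and $Y=F(E)$ the efficient frontier.

Schaible (Ref.1) proved that $Y$ is connected for $n=2$. For $n=3$, Choo, Schaible and Chew (Ref.2) obtained connectedness of the closure $\overline Y$, and Daniilidis, Hadjisavvas and Schaible (Ref.3) that of $Y$ and $E$. Benoist (Ref.4) settled the case of arbitrary $n$. The frontier is even contractible. This is due to Peleg (Ref.5) for convex outcome sets, to Benoist and Popovici (Ref.6) for $n=3$, and to Benoist (Ref.7) in general.

Thus one can pass from any efficient outcome to any other without leaving $Y$. These theorems do not say how often an objective has to change direction on the way, or whether the way has finite length. The curves in Lemma 3.4 of Ref.3 suggest that more is true, since every objective is monotone along them. Monotonicity cannot be required in general: for $F(x)=(x,-x,-x^2)$ on $[-1,1]$, the third objective must rise and then fall. But along a segment of $S$, no objective ever falls and then rises. We call a path with this property *unimodal*, and ask whether the frontier inherits such paths from $S$. To our knowledge, this question has not been considered.

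The answer depends on two distinctions which turned out to be immaterial for connectedness: three objectives or more, and the frontier or its closure.

* For every $n$, any two points of $Y$ are joined in $Y$ by paths with arbitrarily shallow dips, and in $\overline Y$ by a unimodal path (Theorems 3.1 and 3.2).
* For $n\le3$, they are joined by a unimodal path in $Y$ itself. It is a shortest path, and its length is expressed by the thresholds $t_i$ introduced in Ref.3 (Theorem 4.1).
* For every $n\geq4$, there is a problem with an efficient outcome that can be reached from the others, within $Y$, only through infinitely many dips (Theorem 5.1).

Section 6 gives sharper results for concave objectives, with an application to unbounded polyhedra.

## 2. Notation and Relevant Results

For $y,z\in R^n$, the inequalities $y\le z$ and $y<z$ are meant in every coordinate, and $y\wedge z$ is the coordinatewise minimum. We say that $z$ *dominates* $y$ if $z\ge y$ and $z\ne y$. We put $|y|=\sum_i|y_i|$ and $e=(1,\dots,1)$, and we denote the unit vectors by $e_i$.

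Semistrict quasiconcavity of $f$ means that, whenever $f(x)<f(x')$, the function exceeds $f(x)$ on the open segment $(x,x')$. Continuous functions with this property are quasiconcave (Ref.8). The assumptions of (1) hold throughout.

A *path* is a continuous map $\gamma:[0,1]\to R^n$. It is *efficient* if it lies in $Y$. Its length is the sum of the total variations of its coordinates. It has a *valley of depth* $\delta>0$ if

$$\gamma_i(\tau')=\min\{\gamma_i(\tau),\gamma_i(\tau'')\}-\delta$$

for some $i$ and some $\tau<\tau'<\tau''$. It is *unimodal* if it has no valley. We use the same terms for finite sequences.

Let $B$ be the smallest closed box containing $Y$, and let $\Delta$ be the sum of its $n$ side lengths. A unimodal path or sequence in $B$ has length at most $2\Delta$. If $\gamma$ lies in $B$ and has no valley deeper than $\delta$, then its *envelope*

$$\hat\gamma_i(\tau)=\min\Big\{\max_{\sigma\le\tau}\gamma_i(\sigma),\ \max_{\sigma\ge\tau}\gamma_i(\sigma)\Big\} \tag{2}$$

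is unimodal, lies in $B$, has the same endpoints, and satisfies $\gamma\le\hat\gamma\le\gamma+\delta e$.

We work in the closed set $K=F(S)-R^n_+$, whose undominated points form $Y$. Its interior is

$$G=\{q: q<y\text{ for some }y\in K\}.$$

The first lemma is the familiar way of using semistrict quasiconcavity; compare Refs.3-4.

**Lemma 2.1** *Let $y,z\in K$. Every neighborhood of $y$ contains a point $y'\in K$ such that $y'\ge y\wedge z$, and $y'_i>y_i$ whenever $z_i>y_i$.*

**Proof.** Choose $x,x'\in S$ with $F(x)\ge y$ and $F(x')\ge z$, and let $x_\lambda=(1-\lambda)x+\lambda x'$ for $0<\lambda<1$. Then $F(x_\lambda)\ge y\wedge z$. If $z_i>y_i$, then $f_i(x_\lambda)>y_i$, by quasiconcavity when $f_i(x)>y_i$ and by semistrict quasiconcavity when $f_i(x)=y_i$. Take $y'=F(x_\lambda)\wedge(y+\lambda e)$ with $\lambda$ small. ■

We say that $y'$ is obtained by *moving $y$ towards $z$*. The move is always taken so short that the strict inequalities under consideration persist.

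For $q\in K$ and $0\ne v\in R^n_+$, define

$$h(q,v)=\max\{t\ge0: q+tv\in K\},\qquad h_i(q)=h(q,e_i),\qquad g(q)=\sum_i h_i(q).$$

Since $K$ is closed and bounded above, $h$ is finite, locally bounded and upper semicontinuous. The function $g$ is nonincreasing and vanishes exactly on $Y$. Moreover,

$$y,z\in K,\quad y\ge q,\quad z\ge q\quad\Longrightarrow\quad |y-z|\le g(q), \tag{3}$$

because $y_i$ and $z_i$ both lie in $[q_i,q_i+h_i(q)]$.

**Lemma 2.2** *If $q\in G$, $y\in K$ and $y\ge q$, then $q+s(y-q)\in G$ for $0\le s<1$. Consequently, $h$ and $g$ are continuous for $q\in G$.*

**Proof.** Moving $y$ towards a point $z>q$ of $K$ gives a point $y'>q+s(y-q)$. In particular, $q+tv\in G$ for $0\le t<h(q,v)$, which proves lower semicontinuity. ■

Continuous maps from dominated points to the frontier are the usual tool for proving contractibility (Refs.5-7). We need one with the additional property (ii) below.

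**Lemma 2.3** *There is a continuous map $r:G\to Y$ with the following properties.*

*(i) $r(q)>q$ for all $q\in G$.*

*(ii) For each $\varepsilon>0$ there is $\kappa(\varepsilon)>0$ such that $g(q)\ge\varepsilon$ implies $|r(q)-q|\ge\kappa(\varepsilon)$.*

*Furthermore, if $c\in G$, any two points of $\{y\in Y:y\ge c\}$ are joined by a path in this set.*

**Proof.** For $q\in G$, let $H=\max_i h_i(q)>0$ and $v_i=\max\{2h_i(q)-H,0\}$. Put

$$q'=q+\tfrac12h(q,v)\,v,\qquad T(q)=q'+\tfrac12h(q',e)\,e .$$

By Lemma 2.2, $T$ maps $G$ continuously into $G$, and $T(q)>q$.

Fix $\varepsilon>0$. For $x^1,\dots,x^n\in S$ with barycenter $\bar x$, set

$$\mu_i=\min\{f_i(x^1),\dots,f_i(x^n),\ f_i(x^i)-\varepsilon/(2n)\}.$$

Quasiconcavity and semistrict quasiconcavity give $f_i(\bar x)>\mu_i$. Since $S^n$ is compact, there is $\kappa=\kappa(\varepsilon)>0$ such that $f_i(\bar x)\ge\mu_i+2\kappa$ for all $i$ and all choices of the points.

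Suppose that $g(q)\ge\varepsilon$, and choose $x^i$ with $F(x^i)\ge q+h_i(q)e_i$. Then $F(\bar x)\ge q$. If $v_i>0$, then $h_i(q)>H/2\ge\varepsilon/(2n)$, so $\mu_i\ge q_i$ and $f_i(\bar x)\ge q_i+2\kappa$. As $\max_iv_i=H$, we obtain $h(q,v)\ge2\kappa/H$. Hence $|T(q)-q|\ge\kappa$.

The iterates $T^\nu(q)$ increase, and by (3) they travel a total distance of at most $g(q)$. Therefore $g(T^\nu(q))<\varepsilon$ as soon as $\nu>g(q)/\kappa(\varepsilon)$. By (3) again, they converge locally uniformly. The limit $r$ is continuous, satisfies $g(r(q))=0$, and has properties (i) and (ii).

Finally, let $c\in G$ and $c\le y\in Y$. By Lemma 2.2, $\tau\mapsto r(c+\tau(y-c))$ is continuous on $[0,1)$. It tends to $y$ as $\tau\to1$, since $|r(q)-q|\le g(q)$ and $g$ is upper semicontinuous with $g(y)=0$. Thus every such $y$ is joined to $r(c)$ within the set. ■

## 3. The Main Result for Any Number of Objectives

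Fix distinct points $a,b\in Y$, an integer $N\ge2$ and $\delta>0$. A *chain* is a sequence $\mathbf y=(y^0,\dots,y^N)$ in $B$ with $y^0=a$ and $y^N=b$.

We shall replace each inner point of a chain by an efficient point between its two neighbors, in the spirit of Birkhoff's curve shortening (Ref.9). The replacement is designed to lift the bottom of every valley of depth at least $\delta$. Its position is adjusted so as to equalize the steps. Brouwer's theorem provides a fixed chain, and we show that its steps can be filled by efficient paths of small diameter.

For $0<k<N$ and $1\le i\le n$, let $V_{k,i}$ be the closed set of chains for which there are $j<k<l$ with

$$\min\{y^j_i,y^l_i\}\ge y^k_i+\delta,\qquad y^\nu_i\ge y^k_i\quad(j\le\nu\le l).$$

Every chain with a valley of depth at least $\delta$ belongs to some $V_{k,i}$. Define the continuous functions

$$w^k_i(\mathbf y)=\min\{y^{k-1}_i,y^k_i,y^{k+1}_i\}-\min\{\delta,\operatorname{dist}(\mathbf y,V_{k,i})\},$$

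where the distance to the empty set is $+\infty$. Thus $w^k_i=y^k_i$ if $\mathbf y\in V_{k,i}$, and $w^k_i<y^k_i$ otherwise.

**Lemma 3.1** *If all points of the chain $\mathbf y$ lie in $K$, then $w^k(\mathbf y)\in G$.*

**Proof.** Write $w=w^k(\mathbf y)$ and $z^N=y^N$. For $\nu=N-1,\dots,k$, obtain $z^\nu$ by moving $y^\nu$ towards $z^{\nu+1}$, keeping all inequalities $y^\nu_i>w_i$ that hold.

If $\mathbf y\notin V_{k,i}$, then $y^k_i>w_i$, so $z^k_i>w_i$. If $\mathbf y\in V_{k,i}$, take $l$ as in the definition. Then $z^l_i>w_i$, and $y^\nu_i\ge w_i$ for $k\le\nu<l$. Downward induction gives $z^\nu_i>w_i$ for these $\nu$. Hence $z^k>w$. ■

For $s\in[-1,1]^{N-1}$, put

$$p^k=\begin{cases}w^k+|s_k|\,(y^{k-1}-w^k),& s_k\le0,\\ w^k+s_k\,(y^{k+1}-w^k),& s_k\ge0.\end{cases}$$

**Lemma 3.2** *For each $\eta\in(0,1]$ there are a chain $\mathbf y$, a vector $s\in[-1,1]^{N-1}$ and $\eta'\in(0,\eta]$ with the following properties, where*

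$$q^k=p^k-\eta e\quad(0<k<N),\qquad d_k=g(y^{k-1}\wedge y^k-\eta'e)\quad(0<k\le N).$$

*(i) $q^k\in G$ and $y^k=r(q^k)$.*

*(ii) If $s_k<1$, then $d_{k+1}\le d_k$. If $s_k>-1$, then $d_k\le d_{k+1}$.*

*(iii) If $s_k\le0$, then $d_k\le g(q^k)$. If $s_k\ge0$, then $d_{k+1}\le g(q^k)$.*

**Proof.** Let $\theta(y)=\min\{t\ge0:y-te\in K\}$. This function is Lipschitz, so $\pi(y)=y-\theta(y)e$ is a continuous retraction of $R^n$ onto $K$. All the points $\pi(p^k)-\eta e$ lie in one compact subset $Q$ of $G$. By Lemma 2.3(i), we may choose $\eta'\in(0,\eta]$ such that $r(q)\ge q+\eta'e$ on $Q$.

For an arbitrary chain, interpret $d_k$ as $g(\pi(y^{k-1}\wedge y^k)-\eta'e)$. Consider the map that replaces $y^k$ by $r(\pi(p^k)-\eta e)$, and $s_k$ by the point of $[-1,1]$ nearest to $s_k+d_{k+1}-d_k$. It is a continuous self-map of $B^{N-1}\times[-1,1]^{N-1}$, so it has a fixed point.

At the fixed point, all $y^k$ lie in $Y$. Hence $p^k$ and $y^{k-1}\wedge y^k$ lie in $K$, and $\pi$ may be omitted. This gives (i) and (ii).

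If $s_k\le0$, then $q^k\le y^{k-1}-\eta e$ and $q^k\le y^k-\eta'e$. Since $g$ is nonincreasing, $d_k\le g(q^k)$. The case $s_k\ge0$ is symmetric. ■

Now let $\eta\to0$ along a sequence for which $\mathbf y$, $s$ and the bounded numbers $d_k$ converge. We mark limits with a bar. Note that $\bar y^k\in K$ and $\bar y^k\ge\bar p^k\ge\bar w^k$.

**Lemma 3.3** *We have $\bar d_1=\dots=\bar d_N$, and the chain $\bar{\mathbf y}$ belongs to none of the sets $V_{k,i}$.*

**Proof.** Suppose first that $|\bar s_k|<1$. By Lemmas 3.1 and 2.2, $\bar p^k\in G$. By the continuity of $r$ and Lemma 3.2(ii),

$$\bar y^k=r(\bar p^k)\in Y,\qquad \bar y^k>\bar w^k,\qquad \bar d_k=\bar d_{k+1}. \tag{4}$$

Next suppose that $\bar s_k=-1$. Let $j<k$ be the largest index such that $j=0$ or $\bar s_j\ne-1$. Lemma 3.2(ii) gives

$$\bar d_{j+1}\ge\dots\ge\bar d_k\ge\bar d_{k+1}.$$

Also, $\bar y^{j+1}\ge\bar p^{j+1}=\bar y^j$. If $j=0$ or $|\bar s_j|<1$, then $\bar y^j$ is efficient. Otherwise $\bar s_j=1$, and then $\bar y^j\ge\bar p^j=\bar y^{j+1}$. In either case $\bar y^{j+1}=\bar p^{j+1}$, which means that $r(q^{j+1})-q^{j+1}\to0$.

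Lemma 2.3(ii) now yields $g(q^{j+1})\to0$, and Lemma 3.2(iii) yields $\bar d_{j+1}=0$. Hence $\bar d_k=\bar d_{k+1}=0$. By symmetry, the same holds if $\bar s_k=1$.

So all the $\bar d_k$ are equal. By (3), their sum is at least $|a-b|>0$. Therefore $|\bar s_k|<1$ for every $k$, and (4) gives $\bar y^k>\bar w^k$. This excludes $\bar{\mathbf y}\in V_{k,i}$. ■

**Theorem 3.1** *For any $a,b\in Y$ and $\varepsilon>0$, there is an efficient path from $a$ to $b$ with no valley deeper than $\varepsilon$.*

**Proof.** Let $a\ne b$. We construct a path with no valley deeper than $5\varepsilon$, which suffices. Choose $N$ and $\delta\le\varepsilon$ such that

$$4\Delta/(N-1)+3n\delta<\kappa(\varepsilon).$$

By Lemma 3.3, the chain $\bar{\mathbf y}$ has no valley deeper than $\delta$. Its envelope has length at most $2\Delta$, so two consecutive steps of the envelope have total length at most $4\Delta/(N-1)$. For the index $k$ between these steps,

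$$|\bar y^k-\bar p^k|\le|\bar y^k-\bar w^k|\le|\bar y^k-\bar y^{k-1}|+|\bar y^k-\bar y^{k+1}|+n\delta<\kappa(\varepsilon).$$

By Lemma 2.3(ii), $g(q^k)<\varepsilon$ for small $\eta$. By Lemma 3.2(iii), the common value of $\bar d_1,\dots,\bar d_N$ is at most $\varepsilon$.

Fix $\eta$ in the sequence so small that all $d_k$ are below $2\varepsilon$ and $\mathbf y$ lies in none of the closed sets $V_{k,i}$. Using Lemma 2.3, join $y^{k-1}$ to $y^k$ by an efficient path in $\{y:y\ge y^{k-1}\wedge y^k-\eta'e\}$. By (3), this path stays within $2\varepsilon$ of $y^k$. The concatenation of these paths has no valley deeper than $\delta+4\varepsilon\le5\varepsilon$. ■

**Theorem 3.2** *Any two points of $Y$ are joined by a unimodal path in $\overline Y$. Its length is at most $2\Delta$. In particular, a unimodal efficient path exists whenever $Y$ is closed.*

**Proof.** Apply Theorem 3.1 with $\varepsilon=1/\nu$ and take the envelopes (2). They are unimodal paths from $a$ to $b$, of length at most $2\Delta$, which stay within $n/\nu$ of $Y$. Parametrize them with constant speed. By the Arzelà-Ascoli theorem, a subsequence converges uniformly. The limit is unimodal and lies in $\overline Y$. ■

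The constant 2 is best possible for $n\ge3$. Indeed, for $F(x)=(\lambda x,-\lambda x,-x^2)$ on $[-1,1]$ with $\lambda>0$, the frontier is an arc of length $2+4\lambda$, while $\Delta=1+4\lambda$. Constant objectives may be added.

## 4. Three Objectives

The frontier need not be closed when $n=3$ (Ref.10). Nevertheless, the closure can then be dropped from Theorem 3.2. As in Ref.3, we slice the problem at the levels of one objective. We first give a condition for the existence of a monotone path. We then show that a single turning point reduces the general case to this one.

Let $a,b\in Y$ be distinct. Neither dominates the other, so after renumbering, and exchanging $a$ and $b$ if necessary,

$$a_1<b_1,\qquad a_2\ge b_2,\qquad a_3\ge b_3. \tag{5}$$

Consider the compact sets

$$X=\{y\in K:y\ge a\wedge b\},\qquad X_t=\{y\in X:y_1\ge t\}\quad(a_1\le t\le b_1).$$

Moving one point of $X$ towards another keeps it in $X$. Since $b$ is efficient, $X_{b_1}=\{b\}$. Hence moving any other point of $X$ towards $b$ increases its first coordinate.

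For $\{j,j'\}=\{2,3\}$, define

$$u_j(t)=\max\{y_j:y\in X_t\},\qquad l_j(t)=\max\{y_j:y\in X_t,\ y_{j'}=u_{j'}(t)\},$$

$$L_j(t)=\sup\{l_j(s):t\le s\le b_1\}.$$

The points

$$P^2(t)=(t,u_2(t),l_3(t)),\qquad P^3(t)=(t,l_2(t),u_3(t))$$

belong to $X_t$. The functions $u_j$ and $L_j$ are nonincreasing, and $L_j\le u_j$. The function $u_j$ is upper semicontinuous by compactness. Moving $P^j(t)$ towards $b$ shows that it is also continuous from the right, so it is continuous.

We call the pair $(a,b)$ *direct* if $L_j(a_1)\le a_j$ for $j=2,3$. A point $y\in X\cap Y$ is *admissible* if

$$L_j(y_1)\le y_j\le a_j,\qquad j=2,3.$$

For a direct pair, both $a$ and $b$ are admissible. We write $y\preceq z$ if $y_1\le z_1$, $y_2\ge z_2$ and $y_3\ge z_3$.

**Lemma 4.1** *Let $y\preceq z$ be admissible, and let $z_2<v<y_2$. Then there is an admissible point $p$ with $y\preceq p\preceq z$ and $p_2=v$. The same holds with the coordinates 2 and 3 exchanged.*

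**Proof.** Put $\Lambda(t)=\max\{L_3(t),z_3\}$. This function is nonincreasing, and $\Lambda(t)\le u_3(t)$ for $t\le z_1$. The set

$$\Omega=\{t\in[y_1,b_1]:(t,v,\Lambda(t))\in K\}$$

contains $y_1$. Let $t^*=\sup\Omega$ and $p=(t^*,v,\Lambda(t^*))$. Since $K$ is closed and $\Lambda$ is nonincreasing, $p\in K$. Since $z$ is efficient, $t^*<z_1$. Thus $p\in X$ and $y\preceq p\preceq z$. The definition of $t^*$ gives $h_1(p)=0$.

We show that $h_2(p)=0$. Suppose that $(t^*,v',\Lambda(t^*))\in K$ with $v'>v$. Moving this point towards $b$, we find $t_0\in(t^*,z_1]$ with $u_2(t_0)>v$. Now move $(t^*,v',\Lambda(t_0))$ towards $P^3(t_0)$. Since $u_3(t_0)\ge\Lambda(t_0)$, we obtain

$$(t,v,\Lambda(t_0))\in K\quad\text{for some }t\in(t^*,t_0).$$

For $s\in[t,t_0]$ we also have $(t,v,l_3(s))\le P^2(s)$. The number $\Lambda(t)$ is the supremum of $\Lambda(t_0)$ and these values $l_3(s)$. Hence $t\in\Omega$, a contradiction.

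Next suppose that $(t^*,v,\xi)\in K$ with $\xi>\Lambda(t^*)$. Then $\xi>l_3(t^*)$, so $v<u_2(t^*)$. Moving this point towards $P^2(t^*)$ contradicts $h_2(p)=0$. Therefore $h_3(p)=0$, and $p\in Y$.

It remains to check that $L_2(t^*)\le v$. Suppose that $l_2(s)>v$ for some $s\ge t^*$. Since $v>z_2\ge L_2(z_1)$, we have $s<z_1$. Then $P^3(s)\ge(s,v,\Lambda(s))$, so $s\in\Omega$ and $s=t^*$. But now $P^3(t^*)$ dominates $p$, which is impossible. ■

**Lemma 4.2** *A direct pair is joined by an efficient path along which all three coordinates are monotone.*

**Proof.** By Lemma 4.1, there are finite sets $C_1\subseteq C_2\subseteq\cdots$ of admissible points, totally ordered by $\preceq$ from $a$ to $b$, such that consecutive points of $C_\nu$ differ by at most $1/\nu$ in the coordinates 2 and 3. The closure $C$ of their union is compact and totally ordered. We claim that $C\subseteq Y$.

Let $y\in C$ with $y\ne b$. Let $y^\nu$ be the last point of $C_\nu$ with $y^\nu\preceq y$. For $j=2,3$, we have $y^\nu_j\to y_j$ and $y^\nu_j\ge L_j(y^\nu_1)\ge l_j(y_1)$. Hence

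$$l_j(y_1)\le y_j\le a_j.$$

Suppose that $(y_1,\xi,y_3)\in K$ with $\xi>y_2$. Then $\xi>l_2(y_1)$, so $y_3<u_3(y_1)$. Move this point towards $P^3(y_1)$, and then towards $b$. The result exceeds $y$ in every coordinate, which is impossible since $y\in\overline Y$. Thus $h_2(y)=0$, and likewise $h_3(y)=0$.

Suppose that $(\xi,y_2,y_3)\in K$ with $\xi>y_1$. Since $a$ is efficient, $y_j<a_j$ for some $j\in\{2,3\}$. Moving this point towards $a$ gives $h_j(y)>0$, a contradiction. So $y\in Y$.

No point of $C$ dominates another, so the monotone function $y_2+y_3$ is injective on $C$. Its image is compact and dense in $[b_2+b_3,a_2+a_3]$, hence equal to this interval. Its inverse provides the required path. ■

If the pair is not direct, we may assume that $L_2(a_1)>a_2$.

**Lemma 4.3** *Let $L_2(a_1)>a_2$. There is $c\in Y$ with*

$$a_1<c_1<b_1,\qquad c_2=L_2(a_1),\qquad b_3\le c_3<a_3,$$

*which is joined to each of $a$ and $b$ by an efficient path with monotone coordinates. No point of $X$ dominates $c$ in the pair of coordinates 1 and 3. Every efficient path from $a$ to $b$ contains a point $y$ with $y_2\ge c_2$.*

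**Proof.** The set $Z=\{y\in X:y_3=u_3(y_1)\}$ is compact. Choose $c\in Z$ by maximizing first $y_2$ and then $y_1$, and write $s=c_1$. Then $c=P^3(s)$ and $c_2=L_2(a_1)$.

Any $y\in K$ with $y\ge c$ satisfies $y_3\le u_3(y_1)\le u_3(s)=c_3$. So it lies in $Z$ and equals $c$. Hence $c\in Y$. As $c_2>a_2\ge b_2$, efficiency of $a$ and $b$ gives $c_3<a_3$ and $s<b_1$. Since $u_3(a_1)\ge a_3$, we also have $s>a_1$.

The pair $(c,b)$ satisfies (5), and its functions $l_j$ are the restrictions of the present ones to $[s,b_1]$. There we have $l_2(t)\le c_2$ and $l_3(t)\le u_3(t)\le c_3$. So $(c,b)$ is direct.

The pair $(c,a)$ satisfies (5) with the coordinates 1 and 3 exchanged. Its slices are

$$X'_t=\{y\in K:y_1\ge a_1,\ y_2\ge a_2,\ y_3\ge t\}\subseteq X,\qquad c_3\le t\le a_3.$$

It is direct because of the following two facts.

* A maximizer $y$ of the second coordinate on $X'_t$ has $y_1\le c_1$. Otherwise $y_3\le u_3(s)=c_3$, so $t=c_3$ and $c\in X'_t$. Then $y$ dominates $c$.
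* A maximizer $y$ of the first coordinate on $X'_t$ has $y_2\le c_2$. Otherwise $y\notin Z$, so $y_3<u_3(y_1)$. Moving $y$ towards $P^3(y_1)$ and then towards $b$ gives a point of $X'_t$ with a larger first coordinate.

Lemma 4.2 now provides the two paths.

Suppose that $y\in X$ dominates $c$ in the coordinates 1 and 3. Then $y_3=c_3$ and $y_1>s$. Moving $y$ towards $a$ gives a point of $X_s$ whose third coordinate exceeds $u_3(s)$, which is impossible.

Finally, every efficient path from $a$ to $b$ contains a point $y$ with $y_1=s$. If $y_2<c_2$, efficiency of $y$ forces $y_3>c_3$. Moving $c$ towards $y$ again gives a point of $X_s$ whose third coordinate exceeds $u_3(s)$. Hence $y_2\ge c_2$. ■

To state the result, restrict (1) to $\{x\in S:F(x)\ge a\wedge b\}$. Let $t_i$ be the largest value of $f_i$ at the points that are efficient, in this restricted problem, for the other two objectives. These are the thresholds of Ref.3, Section 3. Equivalently, $t_i$ is the largest value of $y_i$ among the points of $X$ that are undominated in $X$ with respect to the other two coordinates.

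**Theorem 4.1** *Let $n=3$ and $a,b\in Y$. There is a unimodal efficient path from $a$ to $b$ along which at least two objectives are monotone. The total variation of the $i$-th objective along it is*

$$2\max\{a_i,b_i,t_i\}-a_i-b_i, \tag{6}$$

*and no efficient path from $a$ to $b$ has a smaller variation in any objective. In particular, it is a shortest efficient path.*

**Proof.** The case $a=b$ is trivial, so assume (5). Clearly $t_1\le b_1$. A point of $X$ that is undominated in the coordinates 1 and 3 satisfies $y_3=u_3(y_1)$, hence $y_2\le l_2(y_1)$. So $t_2\le L_2(a_1)$. By Lemma 4.3, equality holds if $L_2(a_1)>a_2$. The same applies to the third coordinate. Thus

$$\max\{a_j,b_j,t_j\}=\max\{a_j,L_j(a_1)\},\qquad j=2,3.$$

The last assertion of Lemma 4.3, and its counterpart for the third coordinate, show that (6) is a lower bound for every efficient path and every $i$.

For a direct pair, the path of Lemma 4.2 attains these bounds. Otherwise, take the path through $c$ from Lemma 4.3. Its first and third coordinates are monotone, and the second rises to $c_2$ and then falls. It therefore attains the bounds as well. ■

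The case $n<3$ follows by adding constant objectives.

## 5. A Counterexample with Four Objectives

The example combines two copies of a cone whose efficient frontier is not closed; compare Ref.10.

For $j=1,2$, let $\varphi_j$ be the increasing homeomorphism of $[0,1]$ that is affine on each interval $[2^{-k-1},2^{-k}]$, $k\ge0$, and satisfies

$$\frac{\varphi_j(2^{-k-1})^2}{\varphi_j(2^{-k})^2}=\begin{cases}\exp(-2^{-k}),& k\equiv j\pmod 2,\\ 1/2,&\text{otherwise.}\end{cases}$$

Define

$$S=\{(s_1,s_2,w,z_1,z_2)\in[0,1]^5:\ s_1^2\le wz_1,\ s_2^2\le wz_2\},$$

$$F=\big(\min\{\varphi_1^{-1}(s_1),\varphi_2^{-1}(s_2)\},\,-w,\,-z_1,\,-z_2\big). \tag{7}$$

The set $S$ is compact and convex, and the last three objectives are linear. The first is continuous. It is also semistrictly quasiconcave. Indeed, if $f_1(x)=t<f_1(x')$, then $s_j\ge\varphi_j(t)$ at $x$ and $s_j>\varphi_j(t)$ at $x'$ for both $j$. Hence $f_1>t$ on $(x,x')$.

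**Theorem 5.1** *In problem (7), the outcomes $(1,-1,-1,-1)$ and $0$ are efficient. Every efficient path from a point of $Y\setminus\{0\}$ to $0$ has valleys in infinitely many disjoint time intervals. Consequently, for every $n\ge4$ there are problems (1) with two efficient outcomes that are joined by no unimodal efficient path, and by no efficient path with finitely many monotone pieces.*

**Proof.** Write outcomes as $(t,-w,-z_1,-z_2)$. They satisfy $wz_j\ge\varphi_j(t)^2$. Thus $t=1$ forces $w=z_1=z_2=1$, and $w=0$ forces $t=0$. So the two stated outcomes are efficient.

The outcome $0$ dominates every other outcome with $t=0$. Hence every efficient outcome other than $0$ satisfies

$$t>0,\qquad wz_j=\varphi_j(t)^2\quad(j=1,2), \tag{8}$$

since otherwise $s_j$ could be set equal to $\varphi_j(t)$ and $z_j$ lowered.

Consider an efficient path as in the statement. We may assume that it first reaches $0$ at time 1. Suppose that $z_1$ and $z_2$ are both nonincreasing on some interval $[\tau_0,1)$. For large $k$, let $\sigma_k$ be the first time after $\tau_0$ at which $t=2^{-k}$. These times increase to 1. Applying (8) with $j\equiv k\pmod2$, we get

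$$\frac{w(\sigma_{k+1})}{w(\sigma_k)}=\exp(-2^{-k})\,\frac{z_j(\sigma_k)}{z_j(\sigma_{k+1})}\ge\exp(-2^{-k}).$$

Since $\sum_k2^{-k}<\infty$, the numbers $w(\sigma_k)$ stay away from zero. This contradicts $w(1)=0$.

So every interval $[\tau_0,1)$ contains times $\tau<\tau'$ with $z_j(\tau)<z_j(\tau')$ for some $j$. As $z_j$ tends to zero, the objective $-z_j$ has a valley in $[\tau_0,1)$. Repeating this gives infinitely many disjoint valleys. For $n>4$, add constant objectives. ■

Thus $\varepsilon$ cannot be replaced by zero in Theorem 3.1, and $\overline Y$ cannot be replaced by $Y$ in Theorem 3.2.

## 6. Concave Objectives

For concave objectives, the path in the closure can be given concave coordinates. We combine this with the standard perturbation of each objective by a small multiple of their sum.

**Theorem 6.1** *Let all $f_i$ be concave, and let $a,b\in Y$.*

*(i) There is a path from $a$ to $b$ in $\overline Y$ whose coordinates are all concave functions of the parameter.*

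*(ii) For every $\varepsilon>0$, there is an efficient path from $a$ to $b$ of length at most $2\Delta+\varepsilon$.*

**Proof.** (i) The set $K$ is now convex, so it contains the closed convex hull $D$ of $Y$. Put $y^0=a$ and $y^N=b$. By Brouwer's theorem on $D^{N-1}$, the system

$$y^k=r\big(\tfrac12(y^{k-1}+y^{k+1})-\eta e\big),\qquad 0<k<N,$$

has a solution for every $\eta>0$. Letting $\eta\to0$, we obtain points $y^k\in\overline Y$ with $y^k\ge\frac12(y^{k-1}+y^{k+1})$.

Their piecewise linear interpolant at the times $k/N$ lies in $B$ and has concave coordinates. As $N\to\infty$, a subsequence converges locally uniformly on $(0,1)$. The limit $\gamma$ lies in $\overline Y$, has concave coordinates, and satisfies $\gamma(\tau)\ge(1-\tau)a+\tau b$. Its limits at the two ends lie in $K$ and are at least $a$ and $b$, respectively. By efficiency they equal $a$ and $b$.

(ii) For $\eta\ge0$, let $A_\eta y=y+\eta(\sum_iy_i)e$. Both $A_\eta$ and its inverse have norm at most $1+n\eta$. Let $Y_\eta\subseteq F(S)$ be such that $A_\eta Y_\eta$ is the efficient frontier of the concave problem $A_\eta F$. Thus $Y_0=Y$.

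If $\eta'<\eta$ and $A_{\eta'}z$ dominates $A_{\eta'}y$, then $A_\eta z>A_\eta y$, and this inequality persists when $y$ is perturbed. Hence $\overline{Y_\eta}\subseteq Y_{\eta'}$.

For $\eta>0$, apply (i) to $A_\eta F$. Any two points of $Y_\eta$ are then joined by a path $\gamma$ in $\overline{Y_\eta}\subseteq Y$ such that $A_\eta\gamma$ has concave coordinates. Consequently,

$$\operatorname{length}(\gamma)\le2(1+n\eta)^2\sum_i(\max\gamma_i-\min\gamma_i). \tag{9}$$

Choose $a^\nu\in Y_{1/\nu}$ with $A_{1/\nu}a^\nu\ge A_{1/\nu}a$. Every cluster point of this sequence lies in $F(S)$ and is at least $a$, so $a^\nu\to a$.

For $\nu<\nu'$, join $a^\nu$ to $a^{\nu'}$ as above, with $\eta=1/\nu'$. By concavity, each point $y$ of this path satisfies $A_\eta y\ge A_\eta c$ for some $c$ in the segment $[a^\nu,a^{\nu'}]$. The same compactness argument shows that these paths shrink to $a$ as $\nu\to\infty$. By (9), their lengths tend to zero.

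Concatenating along a sparse subsequence, we join $a^\nu$ to $a$ by an efficient path whose length tends to zero as $\nu\to\infty$. Do the same for $b$. Finally, join $a^\nu$ to $b^\nu$ with $\eta=1/\nu$. By (9), this last path has length at most $2(1+n/\nu)^2\Delta$. ■

Klee and Walkup (Ref.11) found an unbounded polyhedron with two vertices such that every edge path between them returns to a facet it has left. This cannot happen if a path may also cross bounded faces of higher dimension.

**Corollary 6.1** *Let $P=\{x:Mx\le\beta\}$ be a polyhedron with a vertex, and let $U$ be the union of its bounded faces. Any two points of $U$ are joined by a path in $U$ along which every slack $\beta_i-(Mx)_i$ is a convex function of the parameter. In particular, the path never returns to a face it has left.*

**Proof.** The matrix $M$ is injective. For $x^0,x^1\in U$, take $F(x)=Mx$ on the polytope

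$$S=\{x\in P:Mx\ge Mx^0\wedge Mx^1\}.$$

A point $x\in S$ is inefficient exactly when $x-v\in P$ for some $v\ne0$ with $Mv\le0$. If such a $v$ exists, the smallest face containing $x$ contains the ray $x+R_+v$. Conversely, if that face is unbounded, a small nonzero vector of its recession cone serves as $v$.

Hence $E=S\cap U$, which is compact, and Theorem 6.1(i) applies. The times at which a nonnegative convex slack vanishes form an interval. The same is therefore true of the times spent in any face. ■

## 7. Conclusion

For continuous, semistrictly quasiconcave objectives on a compact, convex set, three is the largest number of objectives for which efficient outcomes can always be joined by a unimodal efficient path. With more objectives, the obstruction is entirely due to the frontier not being closed: valleys can be made arbitrarily shallow, and they disappear in the closure.

Efficient paths of finite length exist if $n\le3$, if the frontier is closed, or if the objectives are concave. We do not know whether they always exist. Nor do we know whether concavity guarantees a unimodal path in a nonclosed frontier when $n\ge4$; the first objective in (7) is not concave.

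## References

1. **SCHAIBLE, S.,** *Bicriteria Quasiconcave Programs*, Cahiers du Centre d'Etudes de Recherche Opérationnelle, Vol. 25, pp. 93-101, 1983.

2. **CHOO, E.U., SCHAIBLE, S., and CHEW, K.P.,** *Connectedness of the Efficient Set in Three-Criteria Quasiconcave Programming*, Cahiers du Centre d'Etudes de Recherche Opérationnelle, Vol. 27, pp. 213-220, 1985.

3. **DANIILIDIS, A., HADJISAVVAS, N., and SCHAIBLE, S.,** *Connectedness of the Efficient Set for Three-Objective Quasiconcave Maximization Problems*, Journal of Optimization Theory and Applications, Vol. 93, pp. 517-524, 1997.

4. **BENOIST, J.,** *Connectedness of the Efficient Set for Strictly Quasiconcave Sets*, Journal of Optimization Theory and Applications, Vol. 96, pp. 627-654, 1998.

5. **PELEG, B.,** *Topological Properties of the Efficient Point Set*, Proceedings of the American Mathematical Society, Vol. 35, pp. 531-536, 1972.

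6. **BENOIST, J., and POPOVICI, N.,** *Contractibility of the Efficient Frontier of Three-Dimensional Simply-Shaded Sets*, Journal of Optimization Theory and Applications, Vol. 111, pp. 81-116, 2001.

7. **BENOIST, J.,** *Contractibility of Efficient Frontier of Simply Shaded Sets*, Journal of Global Optimization, Vol. 25, pp. 321-335, 2003.

8. **AVRIEL, M., DIEWERT, W.E., SCHAIBLE, S., and ZANG, I.,** *Generalized Concavity*, Plenum Publishing Corporation, New York, New York, 1988.

9. **BIRKHOFF, G.D.,** *Dynamical Systems with Two Degrees of Freedom*, Transactions of the American Mathematical Society, Vol. 18, pp. 199-300, 1917.

10. **ARROW, K.J., BARANKIN, E.W., and BLACKWELL, D.,** *Admissible Points of Convex Sets*, Contributions to the Theory of Games, Vol. 2, Princeton University Press, Princeton, New Jersey, pp. 87-91, 1953.

11. **KLEE, V., and WALKUP, D.W.,** *The d-Step Conjecture for Polyhedra of Dimension d < 6*, Acta Mathematica, Vol. 117, pp. 53-78, 1967.
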